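\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\BP}{\mathfrak P}
\newcommand{\BX}{\mathfrak X}
\newcommand{\dd}{\,\mathrm d}

\title{Convergence of Alternating Best Responses in Remote State Estimation for Self-Propelled Particles with Positive Analytic Noise Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint design of a sensing unit that pays for each transmission and an estimator that tracks a self-propelled particle over a finite horizon. Park and Martins proved that alternating best responses have person-by-person optimal subsequential limits, provided the iterates are strictly non-degenerate. For independent increments with positive real-analytic densities, we prove that the whole sequence converges, unless the probability of silence throughout the horizon tends to zero. Analyticity cannot be replaced by smoothness. A restart rule removes the proviso: for the same densities, it acts finitely often and the whole sequence converges to a \emph{jointly} optimal solution, with cost error $o(1/i)$ at iteration $i$. We give no bound on the time of the last restart. For arbitrary increment laws, including the model without positional noise, we prove existence of a jointly optimal solution and subsequential versions of both convergence results. The main step is to show that, for analytic densities, the nested integrals and minima of optimal stopping produce a cost that is locally definable in an o-minimal structure.
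\end{abstract}

\section{Introduction}
A self-propelled particle (SPP) in the plane is described at time $k$ by its position and heading,
\[
\mathbf x_k=(\mathbf p_k,\boldsymbol\theta_k)\in\X=\R^2\times(\R/2\pi\mathbb Z).
\]
It starts from a known state and moves by independent increments $\mathbf w_k\in\X$, expressed in its own frame:
\begin{equation}\label{eq:model}
\mathbf x_k=\mathbf x_{k-1}\circ\mathbf w_k,\qquad
(p,\theta)\circ(q,\phi)=\big(p+\mathrm{Rot}(\theta)q,\ \theta+\phi\big).
\end{equation}
Here $\mathrm{Rot}(\theta)$ is the rotation by $\theta$. With $u(\theta)=(\cos\theta,\sin\theta)$, the main example is
\begin{equation}\label{eq:spp}
\mathbf w_k=\big(\mathbf v_k\,u(\boldsymbol\phi_k)+\sigma\mathbf n_k,\ \boldsymbol\phi_k\big),
\end{equation}
where $\mathbf v_k$ is the speed, $\boldsymbol\phi_k$ is the turning angle, and $\mathbf n_k$ is a standard Gaussian vector in $\R^2$. The case $\sigma=0$ is the model of Park and Martins \cite{PM}.

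A sensing unit observes $\mathbf x_k$. It either sends the state to a remote estimator at a price $c_k>0$ ($\mathbf R_k=1$) or stays silent ($\mathbf R_k=0$). The estimator outputs $\hat{\mathbf x}_k$, and the two share the cost
\begin{equation}\label{eq:total}
\sum_{k=1}^N\E\big[d^2(\mathbf x_k,\hat{\mathbf x}_k)+c_k\mathbf R_k\big],\qquad
d^2(x,\hat x)=|p-\hat p|^2+2|u(\theta)-u(\hat\theta)|^2 .
\end{equation}
This $d$ is the Frobenius metric used in \cite{PM}.

\subsection{Outline of Main Results}
Park and Martins split \eqref{eq:total} into $N$ stopping problems and treat each by alternating best responses. Their convergence theorem \cite[Theorem III.21]{PM} supposes that the probabilities of silence stay bounded away from zero along the iteration. It concludes that convergent subsequences exist and have person-by-person optimal limits. It does not say whether the iteration converges, or how to secure the hypothesis. For each stopping problem we prove the following.
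\begin{enumerate}
\item If the increments have positive real-analytic densities, then the whole sequence converges to a person-by-person optimal solution. The bound on the probabilities of silence is needed only along a subsequence (Theorem \ref{thm:plain}). The statement fails for positive $C^\infty$ densities (Proposition \ref{prop:counter}).
\item For the same analytic densities, one comparison with a trial point per iteration removes that hypothesis. Finitely many trial points are accepted, and from every initial point the whole sequence converges to a jointly optimal solution (Theorem \ref{thm:restart}).
\item For arbitrary increment laws, a jointly optimal solution exists (Theorem \ref{thm:exist}), and both convergence theorems hold in subsequential form. This removes the assumption of \cite{PM} on the transition probabilities, which the model with $\sigma=0$ does not satisfy (Remark \ref{rem:assump}).
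\end{enumerate}
The analytic case covers \eqref{eq:spp} for every $\sigma>0$, with any speed law and an independent wrapped Cauchy turning angle. For $\sigma=0$ we do not prove convergence of the whole sequence. The convergence results are asymptotic and, as in \cite{PM}, assume exact best responses.

\subsection{Paper Organization}
Section \ref{sec:form} states the problem and reviews earlier work. Section \ref{sec:stop} contains the theorems and derives them from several auxiliary results, whose proofs are in the Appendix. Section \ref{sec:app} specializes the theorems to models of animal movement.

\section{Problem Formulation}\label{sec:form}
\subsection{Notation and Terminology}
\begin{itemize}
\item $(\X,\circ)$ is the group of rigid motions of the plane, with identity $0$. We have $d(z\circ x,z\circ x')=d(x,x')$, and closed balls are compact.
\item Densities refer to the invariant measure $\mathrm dp\dd\theta$. Analyticity and gradients refer to the coordinates $(p_1,p_2,\theta)$.
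\item For $y=(y_k,\dots,y_N)\in\X^{N-k+1}$ we write $y_j=(\hat p_j,\hat\theta_j)$ and $\hat u_j=u(\hat\theta_j)$. We put $D^2(y,y')=\sum_jd^2(y_j,y_j')$.
\item $a^+=\max\{a,0\}$.
\end{itemize}

\subsection{Problem Description}
\begin{prob}\label{prob:main}
Minimize \eqref{eq:total} subject to \eqref{eq:model}. The decision $\mathbf R_k$ is a possibly randomized function of $\mathbf x_k$, the last transmission time, and the state sent at that time. The estimate is $\mathbf x_k$ if $\mathbf R_k=1$, and otherwise is a function of the last transmission time and the state sent. Time $0$ counts as a transmission.
\end{prob}

We use the decomposition of \cite{PM}, which isolates the period between two transmissions. Fix $k$ and let $\mathbf x_{k-1}=0$. A \emph{policy} $s=(s_k,\dots,s_N)$ consists of Borel functions $s_j:\X\to[0,1]$ giving the probability of silence. Starting from $\mu_{k-1}=\delta_0$, define
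\begin{equation}\label{eq:mu}
\bar\mu_j(B)=\int\mathbb P(x\circ\mathbf w_j\in B)\,\mu_{j-1}(\mathrm dx),\qquad
\mu_j=s_j\bar\mu_j,\qquad m_j=\mu_j(\X).
\end{equation}
Thus $\mu_j(B)$ is the probability that $\mathbf x_j\in B$ and that nothing is sent at times $k,\dots,j$.

\begin{prob}[Sub-problem $k$]\label{prob:sub}
Given stopping costs $c_k',\dots,c_N'>0$, find a policy $s$ and estimates $y\in\X^{N-k+1}$ that minimize
\begin{equation}\label{eq:J}
J(s,y)=\sum_{j=k}^N\Big[\int d^2(x,y_j)\,\mu_j(\mathrm dx)+c_j'(m_{j-1}-m_j)\Big].
\end{equation}
We denote the infimum by $V_k$ and put $V_{N+1}=0$.
\end{prob}

\begin{mydef}
Let $\BP(y)$ be the set of policies that minimize $J(\cdot,y)$, and $\BX(s)$ the set of estimates that minimize $J(s,\cdot)$. A solution $(s,y)$ is \emph{person-by-person optimal} if $s\in\BP(y)$ and $y\in\BX(s)$. It is \emph{jointly optimal} if $J(s,y)=V_k$.
\end{mydef}

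Suppose that $c_j'=c_j+V_{j+1}$ for all $j$. Condition on a transmission of $x$ at time $k-1$, and split the remaining cost at the next transmission. Backward induction and the invariance of $d$ show that its expectation is at least $V_k$. Equality holds if, after every such transmission, the players use $s_j(x^{-1}\circ\cdot)$ and $x\circ y_j$, with $(s,y)$ jointly optimal for the corresponding sub-problem. Hence jointly optimal solutions of the sub-problems solve Problem \ref{prob:main}.

Throughout the paper we require only
\begin{equation}\label{eq:c}
c_j'>V_{j+1},\qquad j=k,\dots,N.
\end{equation}
This also covers the choice in \cite{PM}, where $c_j'$ is $c_j$ plus the cost of whichever solution was adopted for Sub-problem $j+1$.

The next assumption is in force only where we say so.
\begin{assump}\label{ass}
Each $\mathbf w_j$ has a strictly positive real-analytic density $f_j$ on $\X$.
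\end{assump}

\begin{remark}\label{rem:assump}
Assumption II.4 of \cite{PM} asks that $x\mapsto\mathbb P(x\circ\mathbf w_j\in B)$ be continuous for Borel $B$ and positive for non-empty open $B$. Every positive continuous density has these properties, the first by Scheff\'e's lemma. The model \eqref{eq:spp} with $\sigma=0$ never has the second. From $(p,\theta)$ it moves into the closed surface $\{(p',\theta'):p'-p\in\R\,u(\theta')\}$, whose complement is open and non-empty. Our statements for arbitrary laws close this gap.
\end{remark}

\subsection{Brief Survey of Related Work}
For linear sources with suitable symmetry and unimodality, threshold policies are jointly optimal \cite{LM,NBTV,CMa}. Molin and Hirche \cite{MH} proposed alternating best responses for scalar linear sources and analyzed their convergence in that symmetric setting. Nonlinear and more general Markov sources are treated in \cite{PM,Park}. For finite state spaces, \cite{SSG,Talli} give alternating schemes that reach an equilibrium, as well as separate global algorithms.

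For the static problem of quantization, Portales, Cazelles and Pauwels \cite{PCP} proved that Lloyd's iterates converge when the density is globally subanalytic with compact convex support. They combine the Kurdyka--\L ojasiewicz method \cite{Kur,AMA,ABRS} with theorems on subanalytic integrals \cite{LR98,CLR,CM}. We follow this plan. Our setting requires three further steps.
\begin{enumerate}
\item The cost is a nest of integrals and minima. One integration can create logarithms, and the next minimum can then leave the class of functions to which the integration theorems apply. We show that with an analytic transition density the logarithms can be kept free of the state variable, so that the recursion closes.
\item The heading lies on a circle, so the estimator's step alone need not lower the cost in proportion to its squared length. We recover the missing decrease from the sensing unit's response.
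\item Policies can degenerate. We show that nearly optimal ones are uniformly non-degenerate.
\end{enumerate}

\section{Two-Player Optimal Stopping Problem}\label{sec:stop}
From now on $k$ is fixed, and $j$ ranges over $\{k,\dots,N\}$.

\subsection{Definitions and Preliminary Results}
\begin{mydef}
A policy is \emph{non-degenerate} if $m_N>0$. A sequence of policies is \emph{strictly non-degenerate} if $\inf_im_N^{(i)}>0$. Solutions $(s^{(i)},y^{(i)})$ \emph{converge} to $(s,y)$ if $y^{(i)}\to y$ and $\mu_j^{(i)}\to\mu_j$ weakly for all $j$.
\end{mydef}
Since $m_N$ is the product of the conditional probabilities of silence, the first two notions agree with those of \cite{PM}. So does the third when the limit is non-degenerate.

Put $c_{N+1}'=0$ and $a_j=c_j'-c_{j+1}'$. The \emph{advantage of silence} is defined by $A_{N+1}=0$ and
\begin{equation}\label{eq:A}
A_j(x;y)=a_j-d^2(x,y_j)+\E\,A_{j+1}^+(x\circ\mathbf w_{j+1};y).
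\end{equation}
It involves only $y_j,\dots,y_N$ and does not depend on $k$. By backward induction and dominated convergence, $A_j$ is jointly continuous and
\begin{equation}\label{eq:Abound}
A_j(x;y)\le c_j'-d^2(x,y_j).
\end{equation}
In particular, the function
\[
G(y)=c_k'-\E\,A_k^+(\mathbf w_k;y)
\]
is continuous. The next two propositions put the best responses of \cite{PM} in quantitative form.

\begin{prop}\label{prop:P}
Let $C_j=c_k'+\sum_{l=k}^{j-1}\int(d^2(x,y_l)-a_l)\,\mu_l(\mathrm dx)$. For all $s$, $y$ and $j$,
\begin{equation}\label{eq:regret}
J(s,y)=C_j-\int A_j^+\dd\bar\mu_j+\sum_{l=j}^N\int(A_l^+-s_lA_l)\dd\bar\mu_l .
\end{equation}
Hence $G(y)=\min_sJ(s,y)$. Moreover, $s\in\BP(y)$ if and only if, for each $j$ and $\bar\mu_j$-almost everywhere, $s_j=1$ on $\{A_j>0\}$ and $s_j=0$ on $\{A_j<0\}$.
\end{prop}
\begin{proof}
Summation by parts in \eqref{eq:J} gives $J=C_{N+1}$. By \eqref{eq:mu} and \eqref{eq:A},
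\[
\int(a_l-d^2(x,y_l))\,\mu_l(\mathrm dx)=\int s_lA_l\dd\bar\mu_l-\int A_{l+1}^+\dd\bar\mu_{l+1},
\]
where the last term is zero for $l=N$. Summing over $l\ge j$ yields \eqref{eq:regret}. For the other claims take $j=k$ and note that $A_l^+-s_lA_l\ge0$.
\end{proof}

By \eqref{eq:Abound}, if $s\in\BP(y)$ then $\mu_j$ is carried by the ball $\{x:d^2(x,y_j)\le c_j'\}$. If also $m_N\ge\epsilon>0$, this ball contains $\mathbf x_j$ with probability at least $\epsilon$. Since the law of $\mathbf x_j$ is tight, there is a compact set $\mathbb K_\epsilon$ such that
\begin{equation}\label{eq:K}
s\in\BP(y),\quad m_N\ge\epsilon\quad\Longrightarrow\quad y\in\mathbb K_\epsilon .
\end{equation}

\begin{prop}\label{prop:X}
Let the measures $\mu_j$ of $s$ have compact support, and put $b_j=\int p\dd\mu_j$ and $z_j=\int u(\theta)\dd\mu_j$. Then $y'\in\BX(s)$ if and only if $m_j\hat p_j'=b_j$ and $|z_j|\hat u_j'=z_j$ for all $j$. Such $y'$ exist, and for every $y$,
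\begin{equation}\label{eq:X}
J(s,y)-J(s,y')=\sum_j\big[m_j|\hat p_j-\hat p_j'|^2+2|z_j|\,|\hat u_j-\hat u_j'|^2\big].
\end{equation}
\end{prop}
\begin{proof}
Up to a term that does not depend on $y$, the cost $J(s,y)$ equals
\begin{equation}\label{eq:quad}
\sum_j\big[m_j|\hat p_j|^2-2b_j\cdot\hat p_j-4z_j\cdot\hat u_j\big].
\end{equation}
Complete the squares, using $|\hat u_j|=1$.
\end{proof}

\subsection{Existence of a Jointly Optimal Solution}
\begin{thm}\label{thm:exist}
For arbitrary increment laws, Sub-problem $k$ has a jointly optimal solution, and every such solution is non-degenerate.
\end{thm}

The proof rests on the following lemma, established in Appendix \ref{app:nondeg}. It makes the exchange argument of \cite[Proposition III.14]{PM} quantitative and frees it from any condition on the transition probabilities.

\begin{lemma}\label{lem:nondeg}
For arbitrary increment laws, there are $\epsilon,\delta>0$ such that $G(y)\le V_k+\delta$ and $s\in\BP(y)$ imply $m_N\ge\epsilon$.
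\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By the lemma and \eqref{eq:K}, the non-empty closed set $\{G\le V_k+\delta\}$ is compact. So $G$ has a minimizer $y$, and $(s,y)$ is jointly optimal for any $s\in\BP(y)$. Every jointly optimal solution has this form, and is non-degenerate by the lemma.
\end{proof}

\subsection{Convergence of the Alternating Procedure}
The procedure of \cite{PM} starts from estimates $y^{(0)}$ and chooses
\begin{equation}\label{eq:alt}
s^{(i)}\in\BP(y^{(i-1)}),\qquad y^{(i)}\in\BX(s^{(i)}),\qquad i\ge1.
\end{equation}

\begin{thm}\label{thm:plain}
Let $(s^{(i)},y^{(i)})$ satisfy \eqref{eq:alt}, and suppose that $m_N^{(i)}$ does not tend to zero.
\begin{enumerate}
\item For arbitrary increment laws, some subsequence converges to a non-degenerate solution, and every non-degenerate subsequential limit is person-by-person optimal.
\item Under Assumption \ref{ass}, the whole sequence converges to a non-degenerate person-by-person optimal solution $(s^*,y^*)$. The measures $\mu_j^{(i)}$ converge in total variation, and
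\begin{equation}\label{eq:concl}
\sum_iD(y^{(i)},y^{(i+1)})<\infty,\qquad J(s^{(i)},y^{(i)})-J(s^*,y^*)=o(1/i).
\end{equation}
\end{enumerate}
\end{thm}

We use four auxiliary results. The lemmas are proved in Appendices \ref{app:comp} and \ref{app:desc}, and the proposition in Appendix \ref{app:def}.

\begin{lemma}\label{lem:comp}
For arbitrary increment laws, let $s^{(i)}$ be strictly non-degenerate policies, each a best response to some estimates, and let $y^{(i)}\in\BX(s^{(i)})$. Then $(s^{(i)},y^{(i)})$ has a convergent subsequence. If $(s,y)$ is the limit of a subsequence, then $y\in\BX(s)$, and $J(s^{(i)},y^{(i)})\to J(s,y)$ along that subsequence.
\end{lemma}

\begin{lemma}\label{lem:reg}
Under Assumption \ref{ass}, all policies in $\BP(y)$ have the same measures $\mu_j$, and these are continuous in $y$ in total variation. The function $G$ is $C^1$. If $s\in\BP(y)$ and $y'\in\BX(s)$, then $|\nabla G(y)|\le3D(y,y')$.
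\end{lemma}
Under Assumption \ref{ass} we may therefore write $m_N(y)$.

\begin{lemma}\label{lem:desc}
Under Assumption \ref{ass}, for every $\epsilon>0$ there is $\kappa>0$ such that $m_N(y)\ge\epsilon$, $s\in\BP(y)$ and $y'\in\BX(s)$ imply
\[
G(y)-G(y')\ge\kappa D^2(y,y').
\]
\end{lemma}

\begin{prop}\label{prop:def}
Under Assumption \ref{ass}, the restriction of $G$ to any compact coordinate box is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
1) By \eqref{eq:alt},
\begin{equation}\label{eq:mono}
G(y^{(i)})\le J(s^{(i)},y^{(i)})\le J(s^{(i)},y^{(i-1)})=G(y^{(i-1)}).
\end{equation}
So $G(y^{(i)})$ and $J(s^{(i)},y^{(i)})$ decrease to a common limit $G_\infty$. Lemma \ref{lem:comp}, applied along indices where $m_N^{(i)}$ is bounded away from zero, gives a subsequence with a non-degenerate limit. Along any subsequence with a non-degenerate limit $(s,y)$, the masses $m_N^{(i)}$ are eventually bounded away from zero. The lemma and the continuity of $G$ then give $y\in\BX(s)$ and $J(s,y)=G_\infty=G(y)$. Hence $s\in\BP(y)$.

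2) Let $(s^*,y^*)$ be a limit from part 1, and put $\epsilon=m_N(y^*)/2>0$ and $r(y)=G(y)-G(y^*)$. By Lemma \ref{lem:reg}, Proposition \ref{prop:def} and Theorem \ref{thm:KL} in the Appendix, there are $\rho,\bar r>0$ and a continuous concave increasing function $\Lambda$ with $\Lambda(0)=0$ such that the following holds. On the ball $D(y,y^*)<\rho$ we have $m_N(y)\ge\epsilon$, and
\[
\Lambda'(r(y))\,|\nabla G(y)|\ge1\qquad\text{whenever }0<r(y)<\bar r .
\]
Take such a $y$, let $s\in\BP(y)$ and $y'\in\BX(s)$, and suppose that $r(y')\ge0$. Concavity and Lemmas \ref{lem:reg} and \ref{lem:desc} give
\begin{equation}\label{eq:length}
\Lambda(r(y))-\Lambda(r(y'))\ge\Lambda'(r(y))\,\kappa D^2(y,y')\ge\frac\kappa3D(y,y').
\end{equation}
Concavity also gives $r\Lambda'(r)\le\Lambda(r)$. Therefore, if $r(y')>0$,
\begin{equation}\label{eq:rate}
\frac1{r(y')}-\frac1{r(y)}\ge\frac{r(y)-r(y')}{r(y)^2}\ge\frac{\kappa|\nabla G(y)|^2}{9\,r(y)^2}\ge\frac{\kappa}{9\,\Lambda(r(y))^2}.
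\end{equation}
If instead $r(y)=r(y')=0$, then $y'=y$ by Lemma \ref{lem:desc}, so the inequality between the outer terms of \eqref{eq:length} still holds.

The numbers $r_i=r(y^{(i)})$ decrease to zero, and $y^*$ is a subsequential limit. So there is $i_0$ with $r_{i_0}<\bar r$ and $D(y^{(i_0)},y^*)+3\Lambda(r_{i_0})/\kappa<\rho$. Summing \eqref{eq:length} shows inductively that all later iterates stay in the ball and that their path has length at most $3\Lambda(r_{i_0})/\kappa$. Thus $y^{(i)}\to y^*$, and the measures converge in total variation by Lemma \ref{lem:reg}.

Finally, either $r_i=0$ eventually, or \eqref{eq:rate} gives $1/r_{i+1}-1/r_i\to\infty$. In both cases $ir_i\to0$, and \eqref{eq:mono} transfers this rate to $J$.
\end{proof}

Some condition beyond those of \cite{PM} is necessary for part 2. The following example satisfies all of them, by Remark \ref{rem:assump}. It is constructed in Appendix \ref{app:counter}.

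\begin{prop}\label{prop:counter}
Let $N=k=1$ and $c_1'=1$. There are a strictly positive $C^\infty$ density for $\mathbf w_1$ and an initial estimate such that every sequence satisfying \eqref{eq:alt} is strictly non-degenerate, and its position estimates accumulate at every point of the unit circle.
\end{prop}

\subsection{Iterative Procedure for Finding a Jointly Optimal Solution}
Combining local descent with dense trial points is a classical device; see, for example, \cite{SW}. By itself it need not give convergent iterates, since trial points may be accepted forever. We set the acceptance threshold at $1/i$, so that the rate in \eqref{eq:concl} eventually rules out further restarts.

\medskip\noindent\hrulefill

\noindent\textbf{Procedure 1.} Fix any $y^{(0)}$ and any sequence $(\xi^{(i)})$ that is dense in $\X^{N-k+1}$. For $i=1,2,\dots$:
\begin{enumerate}
\item If $G(\xi^{(i)})\le G(y^{(i-1)})-1/i$, put $\tilde y^{(i)}=\xi^{(i)}$ (a \emph{restart}). Otherwise put $\tilde y^{(i)}=y^{(i-1)}$.
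\item Choose any $s^{(i)}\in\BP(\tilde y^{(i)})$.
\item Choose any $y^{(i)}\in\BX(s^{(i)})$.
\end{enumerate}
\noindent\hrulefill

\begin{thm}\label{thm:restart}
Let $(s^{(i)},y^{(i)})$ be generated by Procedure 1.
\begin{enumerate}
\item For arbitrary increment laws, $J(s^{(i)},y^{(i)})$ decreases to $V_k$, and the policies are strictly non-degenerate from some index on. The sequence has a convergent subsequence, and every subsequential limit is jointly optimal.
\item Under Assumption \ref{ass}, there are finitely many restarts, and the whole sequence converges to a jointly optimal solution $(s^*,y^*)$. The measures converge in total variation, and \eqref{eq:concl} holds.
\end{enumerate}
\end{thm}
\begin{proof}
1) By construction,
\[
G(y^{(i)})\le J(s^{(i)},y^{(i)})\le G(\tilde y^{(i)})\le\min\big\{G(y^{(i-1)}),\ G(\xi^{(i)})+1/i\big\}.
\]
Every tail of $(\xi^{(i)})$ is dense, so $\liminf_iG(\xi^{(i)})=V_k$. Hence the first three quantities decrease to $V_k$. Lemma \ref{lem:nondeg} gives $m_N^{(i)}\ge\epsilon$ for large $i$, and Lemma \ref{lem:comp} gives the remaining claims.

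2) Put $r(y)=G(y)-V_k$ and $r_i=r(y^{(i)})$. The minimizers of $G$ form a compact set. Each has $m_N>0$, so it is the center of a ball on which \eqref{eq:rate} holds for small $r(y)$, with its own $\kappa$ and $\Lambda$. Finitely many of these balls cover the minimizers. Since $\{r\le\delta\}$ is compact, they also cover $\{r\le\delta'\}$ for some $\delta'>0$. If no $r_i$ vanishes, it follows that
\[
\frac1{r_i}-\frac1{r_{i-1}}\ge\frac1{r(y^{(i)})}-\frac1{r(\tilde y^{(i)})}\longrightarrow\infty .
\]
So $r_i=o(1/i)$ in every case, whether or not restarts occur. A restart at iteration $i$ requires $r_{i-1}\ge1/i$, and therefore there are finitely many. After the last one the sequence satisfies \eqref{eq:alt}, and Theorem \ref{thm:plain} applies. Its limit is jointly optimal by part 1.
\end{proof}

\section{Application to Tracking of Animal Movements}\label{sec:app}
In \cite{PM}, a buffalo track is fitted by a Weibull speed and a wrapped Cauchy turning angle. With $\sigma=0$, Theorem \ref{thm:exist} and the first parts of Theorems \ref{thm:plain} and \ref{thm:restart} apply to this model. Any amount of positional noise gives the second parts as well.

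\begin{cor}
In \eqref{eq:spp}, let $\sigma>0$ and let $\mathbf v_j$, $\boldsymbol\phi_j$, $\mathbf n_j$ be independent. Let $\mathbf v_j$ have any law on $\R$, and let $\boldsymbol\phi_j$ have a positive analytic density $g_j$ on the circle, such as a wrapped Cauchy or von Mises density. Then Assumption \ref{ass} holds. In particular, for each sub-problem, Procedure 1 converges to a jointly optimal solution from every initial point.
\end{cor}
\begin{proof}
The increment has the positive density
\[
f_j(q,\phi)=\frac{g_j(\phi)}{2\pi\sigma^2}\,\E\exp\Big(-\frac{q_1^2+q_2^2-2\mathbf v_j\,q\cdot u(\phi)+\mathbf v_j^2}{2\sigma^2}\Big).
\]
The exponential is entire in $(q,\phi)$. On compact subsets of $\mathbb C^3$ it is bounded uniformly in $\mathbf v_j\in\R$. Hence its expectation is entire.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:plain} uses neither \eqref{eq:c} nor the invariance of $d$. It also applies to Problem \ref{prob:sub} posed for a Markov chain in $\R^n$, with squared Euclidean error and positive transition densities that are jointly analytic in both arguments. In that case there is no heading, and Lemma \ref{lem:desc} follows directly from \eqref{eq:X}. This includes vector Gauss--Markov sources with nonsingular noise covariance.
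\end{remark}

\appendices

\section{Preliminary Concepts in O-minimal Geometry}
We call a set or function \emph{subanalytic} if it is definable in $\R_{\mathrm{an}}$, the real field expanded by the restrictions of analytic functions to compact boxes. A \emph{constructible} function is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. Constructible functions are definable in $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}. In either structure, definability is preserved by composition, maxima and minima. We use two published theorems.

\begin{thm}[Preparation; \cite{LR97}, as stated in {\cite[Theorem 2.4]{CM}}]\label{thm:prep}
Let finitely many subanalytic functions of $(t,r)\in\R^M\times\R$ be given on a subanalytic set. This set has a finite partition into subanalytic pieces of two kinds: graphs of functions of $t$, and sets whose non-empty fibers over $t$ are open intervals. On each piece of the second kind there is a subanalytic $\vartheta(t)$, with graph disjoint from the piece, such that each given function has the form
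\[
a(t)\,|r-\vartheta(t)|^{e}\;U\big(a_1(t)|r-\vartheta(t)|^{e_1},\dots,a_L(t)|r-\vartheta(t)|^{e_L}\big).
\]
Here the exponents are rational, $a$ and the $a_i$ are subanalytic, and the argument of $U$ is bounded. The function $U$ is analytic near the closure of the range of its argument, and has one strict sign on that closure.
\end{thm}

\begin{thm}[Kurdyka \cite{Kur}; see also {\cite[Theorem 3.2]{PCP}}]\label{thm:KL}
Let $G$ be $C^1$ and definable in an o-minimal structure on an open neighborhood of $y^*$. There are $\bar r>0$ and a continuous concave $\Lambda:[0,\bar r)\to[0,\infty)$, with $\Lambda(0)=0$ and with a positive continuous derivative on $(0,\bar r)$, such that
\[
\Lambda'\big(G(y)-G(y^*)\big)\,|\nabla G(y)|\ge1
\]
for all $y$ near $y^*$ with $0<G(y)-G(y^*)<\bar r$.
\end{thm}

\section{Proof of Lemma \ref{lem:nondeg}}\label{app:nondeg}
Let $\bar c=\max_jc_j'$. We show that there is $\gamma>0$ such that, for all $y$, $s\in\BP(y)$ and $j$,
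\begin{equation}\label{eq:claim}
\gamma\,m_{j-1}\le\bar c\,m_j+G(y)-V_k .
\end{equation}

By \eqref{eq:c}, there are estimates $\bar y_{j+1},\dots,\bar y_N$ for Sub-problem $j+1$ whose cost $c_{j+1}'-\E A_{j+1}^+(\mathbf w_{j+1};\bar y)$ is less than $c_j'$. For $j=N$ the list is empty and the cost is zero. With $\bar y_j=0$, equation \eqref{eq:A} gives $A_j(0;\bar y)>0$. By continuity, $A_j(\cdot;\bar y)\ge\eta$ on a ball of radius $\rho$ about $0$, where $\eta,\rho>0$ can be taken the same for all $j$. By invariance, for every $z\in\X$ we have $A_j(\cdot;z\circ\bar y)\ge\eta$ on the ball of radius $\rho$ about $z$.

Choose $R$ such that, for each $j$, the position component of $\mathbf w_j$ has length at most $R$ with probability at least $1/2$. The measure $\mu_{j-1}$ is carried by a ball of radius $\sqrt{\bar c}$. So $\bar\mu_j$ gives mass at least $m_{j-1}/2$ to the product of a disc of radius $R+\sqrt{\bar c}$ with the circle. Any such product is covered by $L$ balls of radius $\rho$, with $L$ independent of the center of the disc. One of them, with center $z$, has $\bar\mu_j$-mass at least $m_{j-1}/(2L)$.

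Keep $s$ and $y$ before time $j$. From time $j$ on, use the estimates $z\circ\bar y$ and stay silent exactly where the corresponding advantage is positive. This changes neither $C_j$ nor $\bar\mu_j$, so \eqref{eq:regret} gives
\[
V_k\le C_j-\frac{\eta\,m_{j-1}}{2L}.
\]
For the original solution, Proposition \ref{prop:P} and \eqref{eq:Abound} give
\[
G(y)=C_j-\int A_j^+\dd\bar\mu_j=C_j-\int A_j^+\dd\mu_j\ge C_j-\bar c\,m_j .
\]
These two inequalities prove \eqref{eq:claim} with $\gamma=\eta/(2L)$.

Now put $q=\min\{1,\gamma/(2\bar c)\}$, $\epsilon=q^{N-k+1}$ and $\delta=\gamma\epsilon/2$. If $G(y)\le V_k+\delta$ and $m_{j-1}\ge\epsilon$, then \eqref{eq:claim} gives $m_j\ge q\,m_{j-1}$. Since $m_{k-1}=1$, induction yields $m_j\ge q^{j-k+1}$ for all $j$. \qed

\section{Proof of Lemma \ref{lem:comp}}\label{app:comp}
By \eqref{eq:K}, all the measures $\mu_j^{(i)}$ are carried by one compact set. By Proposition \ref{prop:X}, the estimates $y^{(i)}$ are bounded.

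Each $\mu_j^{(i)}$ has a density with values in $[0,1]$ relative to the law of $\mathbf x_j$. By weak-$*$ sequential compactness, there are a subsequence, estimates $y$ and measures $\mu_j$ such that $y^{(i)}\to y$ and $\int h\dd\mu_j^{(i)}\to\int h\dd\mu_j$ for every bounded Borel function $h$. Define $\bar\mu_j$ from $\mu_{j-1}$ by \eqref{eq:mu}. Taking $h(x)=\mathbb P(x\circ\mathbf w_j\in B)$ shows that $\bar\mu_j^{(i)}(B)\to\bar\mu_j(B)$ for all Borel $B$. Hence $\mu_j\le\bar\mu_j$, and $s_j=\mathrm d\mu_j/\mathrm d\bar\mu_j$ is a policy with measures $\mu_j$. This gives a convergent subsequence.

Consider any convergent subsequence, with limit $(s,y)$. Since the supports lie in one compact set, weak convergence gives $J(s^{(i)},y^{(i)})\to J(s,y)$ and $J(s^{(i)},y')\to J(s,y')$ for each fixed $y'$. The inequality $J(s^{(i)},y^{(i)})\le J(s^{(i)},y')$ passes to the limit, so $y\in\BX(s)$. \qed

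\section{Proofs of Lemmas \ref{lem:reg} and \ref{lem:desc}}\label{app:desc}
Under Assumption \ref{ass}, recursion \eqref{eq:A} reads
\begin{equation}\label{eq:Aint}
A_j(x;y)=a_j-d^2(x,y_j)+\int f_{j+1}(x^{-1}\circ x')\,A_{j+1}^+(x';y)\dd x',
\end{equation}
with no integral for $j=N$. For $y$ in a compact set, \eqref{eq:Abound} shows that the functions $A_{j+1}^+(\cdot;y)$ are uniformly bounded and vanish outside a fixed compact set. Therefore $A_j(\cdot;y)$ is analytic, and it is Lipschitz on compact sets uniformly in such $y$. Backward induction in \eqref{eq:A} also gives, for $y,y'$ in a compact set,
\begin{equation}\label{eq:lip}
\sup_x|A_j^+(x;y)-A_j^+(x;y')|\le\mathrm{const}\cdot\sum_{l\ge j}d(y_l,y_l').
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The analytic function $A_j(\cdot;y)$ is negative for large $|p|$, and $\X$ is connected. So its zero set is Lebesgue null. Since $\bar\mu_j$ has a density, Proposition \ref{prop:P} and induction on $j$ show that every best response has the same measures as the policy $s(y)$ given by $s_j=\mathbf 1\{A_j(\cdot;y)>0\}$. As $\tilde y\to y$, the indicators for $\tilde y$ converge almost everywhere to those for $y$. Dominated convergence and induction in \eqref{eq:mu} give continuity in total variation. The supports are locally uniformly bounded, so $m_j$, $b_j$ and $z_j$ are continuous in $y$.

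By optimality,
\[
J(s(\tilde y),\tilde y)-J(s(\tilde y),y)\le G(\tilde y)-G(y)\le J(s(y),\tilde y)-J(s(y),y).
\]
By \eqref{eq:quad} and the continuity of its coefficients, both bounds have the same first-order expansion as $\tilde y\to y$. So $G$ is $C^1$, and its gradient is that of \eqref{eq:quad} with the coefficients held fixed. By Proposition \ref{prop:X},
\[
\nabla_{\hat p_j}G=2m_j(\hat p_j-\hat p_j'),\qquad
|\partial_{\hat\theta_j}G|=4|z_j|\,|\sin(\hat\theta_j-\hat\theta_j')|\le4|\hat u_j-\hat u_j'| .
\]
Hence $|\nabla G(y)|^2\le8D^2(y,y')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:desc}]
The set $Y=\{y:m_N(y)\ge\epsilon\}$ is compact, by \eqref{eq:K} and Lemma \ref{lem:reg}. For $y\in Y$ we have $|\hat p_j'-\hat p_j|^2\le c_j'$, so $y'$ also lies in a fixed compact set. All constants below are uniform over $y\in Y$. Write
\[
\Delta=G(y)-G(y')=\big[J(s,y)-J(s,y')\big]+\big[J(s,y')-G(y')\big].
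\]
Both brackets are non-negative. By \eqref{eq:X} and \eqref{eq:regret}, for each $j$,
\begin{equation}\label{eq:two}
\Delta\ge\epsilon|\hat p_j-\hat p_j'|^2,\qquad
\Delta\ge\int\big(A_j^+(x;y')-s_j(x)A_j(x;y')\big)\,\bar\mu_j(\mathrm dx),
\end{equation}
where $\bar\mu_j$ belongs to $s$. We prove by backward induction on $j$ that $d(y_j,y_j')\le\mathrm{const}\cdot\sqrt\Delta$. By the first inequality, it suffices to bound $e=\hat u_j'-\hat u_j$.

For $y\in Y$ the set $\{A_j(\cdot;y)>0\}$ is non-empty. The lower semicontinuous function $y\mapsto\sup_xA_j(x;y)$ is therefore at least some $2\eta>0$ on $Y$. By the uniform Lipschitz bound, $A_j(\cdot;y)\ge\eta$ on a coordinate cube $I_1\times I_2\times I_3$ whose side $\rho\in(0,1)$ does not depend on $y$. By \eqref{eq:Abound}, there is a fixed compact set $K$ with the following property. For each $(p_2,\theta)\in I_2\times I_3$, the function $p_1\mapsto A_j(p_1,p_2,\theta;y)$ takes every value in $[-\eta,\eta]$ along a segment contained in $K$.

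Let $L$ be a Lipschitz constant along these segments. On $K$, the density of $\bar\mu_j$ is at least some $\underline f>0$. Indeed, $f_j$ is positive and continuous, and $\mu_{j-1}$ has mass at least $\epsilon$ on a fixed compact set.

By \eqref{eq:A}, \eqref{eq:lip}, the first inequality in \eqref{eq:two}, and the induction hypothesis,
\begin{equation}\label{eq:pert}
\big|A_j(x;y')-A_j(x;y)-4u(\theta)\cdot e\big|\le C\sqrt\Delta,\qquad x\in K.
\end{equation}
Choose $\beta\in(0,\eta/2]$ so small that $\{\theta:|4\cos\theta|<\beta\}$ has measure at most $\rho/2$ on the circle. Put $h=\beta|e|\le\eta$. Then $|4u(\theta)\cdot e|\ge h$ on a subset of $I_3$ of measure at least $\rho/2$.

If $h\le4C\sqrt\Delta$, we are done. Otherwise the error in \eqref{eq:pert} is less than $h/4$. Consider a segment as above with $\theta$ in that subset.
\begin{itemize}
\item If $4u(\theta)\cdot e\ge h$, take its points with $-h/2<A_j(x;y)<0$. At these points $A_j(x;y')\ge h/4$.
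\item If $4u(\theta)\cdot e\le-h$, take its points with $0<A_j(x;y)<h/2$. At these points $A_j(x;y')\le-h/4$.
\end{itemize}
Up to a $\bar\mu_j$-null set, $s_j=0$ in the first case and $s_j=1$ in the second. So the integrand in \eqref{eq:two} is at least $h/4$ at the selected points. On each segment they have measure at least $h/(2L)$, because their image under an $L$-Lipschitz function is an interval of length $h/2$. By Fubini's theorem,
\[
\Delta\ge\underline f\cdot\frac{\rho^2}2\cdot\frac h{2L}\cdot\frac h4 .
\]
Thus $|e|\le\mathrm{const}\cdot\sqrt\Delta$ in this case too, which completes the induction.
\end{proof}

\section{Proof of Proposition \ref{prop:def}}\label{app:def}
Let $K$ be a compact box and $T$ a subanalytic set. Call $F:K\times T\to\R$ \emph{separated} if $T$ has a finite partition into subanalytic pieces $T'$, on each of which $F(x,t)$ is a finite sum of terms
\[
c(t)\,B(x,\psi(t)).
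\]
Here $c$ is constructible, $\psi$ is a bounded subanalytic map, and $B$ is analytic near $K\times\overline{\psi(T')}$. In this form the logarithms occur only in $c$, which does not depend on $x$.

The next lemma adapts the termwise integration of Lion and Rolin \cite{LR98} and Cluckers and Miller \cite{CM}. Their results would allow logarithms of functions of $(x,t)$ in the integral, and we must exclude these.

\begin{lemma}\label{lem:int}
Let $I$ be a compact interval, and let $F$ be bounded and separated on $K\times(T\times I)$. Then $(x,t)\mapsto\int_IF(x,t,r)\dd r$ is bounded and separated on $K\times T$.
\end{lemma}
\begin{proof}
Boundedness is clear. Separated functions are closed under finite sums and under extension by zero from a subanalytic subset of $T$. We may therefore partition $T\times I$ into finitely many subanalytic pieces and treat the contribution of each. Graphs contribute zero.

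\emph{Preparation.} Apply Theorem \ref{thm:prep} to all the subanalytic functions that occur in the coefficients $c$ and the maps $\psi$. After splitting the base, $r-\vartheta(t)$ has constant sign on a piece. Substitute $|r-\vartheta(t)|=\tau^q$, where $q$ is a common denominator of the exponents. Each prepared function becomes $a(t)\tau^nU$ with $n\in\mathbb Z$, and $|U|$ lies between two positive constants. If the function is bounded, so is $a(t)\tau^n$. If it is positive, its logarithm is $\log|a(t)|+n\log\tau+\log|U|$.

Consequently the integrand, including the Jacobian, is a finite sum of terms
\begin{equation}\label{eq:term}
c(t)\,\tau^{n-1}(\log\tau)^l\,B(x,\omega),\qquad\omega_i=a_i(t)\tau^{n_i}.
\end{equation}
Here $c$ is constructible, the $a_i$ are subanalytic, $n$ and the $n_i$ are integers, and $l$ is a non-negative integer. The vector $\omega$ is bounded and common to all terms. Each $B$ is analytic near $K\times\Omega$, where $\Omega$ is the closure of the range of $\omega$.

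\emph{Localization.} For each $\omega^0\in\Omega$ choose $\varepsilon>0$ such that every $B$ extends to a bounded holomorphic function on the product of a complex neighborhood of $K$ with the polydisc $\|\omega-\omega^0\|_\infty<3\varepsilon$. Require also that $\varepsilon\le|\omega_i^0|/2$ whenever $\omega_i^0\ne0$. Finitely many of the cubes $\|\omega-\omega^0\|_\infty<\varepsilon$ cover $\Omega$. By cell decomposition we may assume that $\omega$ stays in one such cube and that the piece is
\[
\{(t,\tau):t\in T',\ \alpha(t)<\tau<\beta(t)\},
\]
with $\alpha,\beta$ finite and subanalytic, and with either $\alpha>0$ or $\alpha\equiv0$. Call an index $i$ \emph{active} if $n_i\ne0$.

\emph{Case 1: $\omega_i^0\ne0$ for some active $i$.} Along each fiber $|\omega_i|$ varies by a factor of at most $3$, so $\rho=\alpha/\beta\in[1/3,1]$. The functions $\eta_i=a_i\beta^{n_i}$ are bounded, being limits of the $\omega_i$ as $\tau\to\beta$. Substitute $\tau=\beta\varsigma$ with $\varsigma=\rho+(1-\rho)\lambda$. The integral of \eqref{eq:term} is then a combination, with constructible coefficients, of the functions
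\[
\int_0^1(1-\rho)\,\varsigma^{n-1}(\log\varsigma)^{l'}B\big(x,(\eta_i\varsigma^{n_i})_i\big)\dd\lambda,\qquad0\le l'\le l.
\]
For $(\rho,\eta)$ in the closure of its range and $\lambda\in[0,1]$, we have $\varsigma\ge1/3$, and the second argument of $B$ lies in the closed cube. By compactness, these functions are analytic in $(x,\rho,\eta)$ near the product of $K$ with that closure. So the integral is separated.

\emph{Case 2: $\omega_i^0=0$ for every active $i$.} Let $\omega''$ collect the active coordinates and $\omega'$ the others, which do not depend on $\tau$. Expand
\[
B(x,\omega)=\sum_\gamma B_\gamma(x,\omega')(\omega'')^\gamma .
\]
Cauchy's estimates give $|B_\gamma|\le C(2\varepsilon)^{-|\gamma|}$ on the complex domain. The term of \eqref{eq:term} with index $\gamma$ depends on $\tau$ through $\tau^{e-1}(\log\tau)^l$, where $e=n+\sum_i\gamma_in_i$. This has the primitive $\tau^eQ_e(\log\tau)$, with
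\[
Q_0(X)=\frac{X^{l+1}}{l+1},\qquad
Q_e(X)=\sum_{h=0}^l\frac{(-1)^h\,l!}{(l-h)!\,e^{h+1}}X^{l-h}\quad(e\ne0).
\]
Since $e$ is an integer, all coefficients are bounded by $l!$, uniformly in $\gamma$. Termwise integration therefore gives a primitive of \eqref{eq:term} of the form
\[
c(t)\,\tau^n\sum_{l'=0}^{l+1}(\log\tau)^{l'}\tilde B_{l'}(x,\omega),
\]
where each $\tilde B_{l'}$ is analytic near the product of $K$ with the closed cube.

Let $\Phi(x,t,\tau)$ be the sum of these primitives over all terms \eqref{eq:term}. Then $\Phi(x,t,\beta(t))$ is separated. If $\alpha>0$, so is $\Phi(x,t,\alpha(t))$, and we are done.

If $\alpha\equiv0$, boundedness of $\omega$ forces $a_i=0$ whenever $n_i<0$. For fixed $(x,t)$, the function $\Phi$ is then a polynomial in $\log\tau$ whose coefficients are convergent Laurent series in $\tau$ with finite principal parts. By the choice of $Q_0$, it has no constant term. If it is not identically zero, its leading term as $\tau\to0$ is a multiple of $\tau^e(\log\tau)^{l'}$ with $(e,l')\ne(0,0)$. So it tends to $0$ or to $\pm\infty$. The limit is finite, because $F$ is bounded and hence integrable. Thus the limit is $0$, and the integral equals $\Phi(x,t,\beta(t))$.
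\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:def}]
Let $Y$ be the given box. By \eqref{eq:Abound}, there is a box $K=[-R,R]^2\times[0,2\pi]$ that carries $A_j^+(\cdot;y)$ for all $j$ and all $y\in Y$. We show by backward induction that
\begin{equation}\label{eq:ind}
A_j^+(x;y)=W_j(x,t_j(y)),\qquad(x,y)\in K\times Y,
\end{equation}
where $W_j:K\times\R^{M_j}\to\R$ is bounded and \emph{subanalytic}, and $t_j:Y\to\R^{M_j}$ is definable in $\R_{\mathrm{an},\exp}$. For $j=N$, take $t_N(y)=y_N$ and $W_N=(a_N-d^2(x,y_N))^+$. Here and below, $W_j$ is set to zero when its argument $y_j$ is outside the corresponding factor of $Y$.

Suppose that \eqref{eq:ind} holds for $j$. The function
\[
\big(x,(t,x')\big)\longmapsto W_j(x',t)\,f_j(x^{-1}\circ x')
\]
is bounded and separated on $K\times(\R^{M_j}\times K)$, with $c=W_j$ and $\psi=x'$. By Fubini's theorem and three applications of Lemma \ref{lem:int}, its integral over $x'\in K$ has the form
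\[
H_j(x,t)=\sum_{l=1}^Lc^l(t)\,E_l(x,t).
\]
Here each $c^l$ is constructible and each $E_l$ is subanalytic, being a function $B(x,\psi(t))$ extended by zero outside its piece. If $j>k$, we treat the values of the coefficients as new parameters $\zeta_l$ and put
\begin{align*}
t_{j-1}(y)&=\big(y_{j-1},\ t_j(y),\ c^1(t_j(y)),\dots,c^L(t_j(y))\big),\\
W_{j-1}(x,y_{j-1},t,\zeta)&=\min\Big\{c_{j-1}',\ \Big(a_{j-1}-d^2(x,y_{j-1})+\sum_l\zeta_lE_l(x,t)\Big)^+\Big\}.
\end{align*}
The map $t_{j-1}$ is definable in $\R_{\mathrm{an},\exp}$, and $W_{j-1}$ is bounded and subanalytic. By \eqref{eq:Aint} and \eqref{eq:Abound}, they satisfy \eqref{eq:ind} for $j-1$. At $j=k$ we obtain $G(y)=c_k'-H_k(0,t_k(y))$, which is definable in $\R_{\mathrm{an},\exp}$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Smooth functions with spiraling gradient trajectories are classical; see \cite{AMA}. We realize one as the cost $G$ and then follow the discrete iteration.

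\emph{Prescribing the cost.} For $y=(\hat p,0)$ we have $A_1^+(x;y)=K_\theta(p-\hat p)$, where
\[
K_\theta(p)=(\varrho(\theta)^2-|p|^2)^+,\qquad\varrho(\theta)=\sqrt{(4\cos\theta-3)^+}.
\]
The Fourier transform of $K_\theta$ is $\widehat K_\theta(\zeta)=4\pi\varrho^2\mathsf J_2(\varrho|\zeta|)/|\zeta|^2$, where $\mathsf J_2$ is the Bessel function. Take a non-zero smooth even function $\chi\ge0$ with compact support in $\{3/4<\cos\theta<1\}$, and put
\[
E(\zeta)=\int\chi(\theta)\,\widehat K_\theta(\zeta)^2\dd\theta .
\]
The function $E$ is positive, because $\widehat K_\theta(0)>0$ and $\varrho'\ne0$ on the support of $\chi$, and the zeros of $\mathsf J_2$ are isolated. The expansion $\mathsf J_2(z)^2=\frac2{\pi z}\big(\cos^2(z-\frac{5\pi}4)+O(1/z)\big)$ and the Riemann--Lebesgue lemma show that $|\zeta|^5E(\zeta)$ has a positive limit at infinity. Every derivative of $E$ is bounded, so every derivative of $1/E$ has polynomial growth.

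Given a real $\Psi\in C_c^\infty(\R^2)$, define $g(p,\theta)$ through its Fourier transform in $p$:
\[
\widehat g(\zeta,\theta)=\chi(\theta)\,\widehat K_\theta(\zeta)\,\widehat\Psi(\zeta)/E(\zeta).
\]
Then $g$ is real, smooth, even in $\theta$, and rapidly decreasing in $p$ uniformly in $\theta$. By Fourier inversion,
\begin{equation}\label{eq:conv}
\iint K_\theta(p-\hat p)\,g(p,\theta)\dd p\dd\theta=\Psi(\hat p).
\end{equation}
Let $f_0(p)$ be smooth and positive, equal to $1$ for $|p|\le5$ and to $|p|^{-3}$ for large $|p|$. Choose $\varepsilon>0$ with $\varepsilon|g|\le f_0/2$. We take the density $f_1=(f_0-\varepsilon g)/Z$, where $Z$ is the normalizing constant.

\emph{The iteration.} Let $y=(\hat p,0)$ with $|\hat p|<4$. Up to a null set, every best response is silent exactly on $\{|p-\hat p|<\varrho(\theta)\}$. This set has a volume $v>0$ independent of $\hat p$, and $f_0=1$ on it. Hence $v/2\le Zm_1\le3v/2$. The density is even in $\theta$, and $\cos\theta>0$ on the set, so the next heading estimate is again $0$. By symmetry, $f_0$ contributes nothing to $b_1-m_1\hat p$. Differentiating \eqref{eq:conv} then shows that the next position estimate is
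\begin{equation}\label{eq:gd}
\hat p'=\hat p-h\nabla\Psi(\hat p),\qquad h=\frac{\varepsilon}{2Zm_1}\in\Big[\frac\varepsilon{3v},\frac\varepsilon v\Big].
\end{equation}

\emph{The spiral.} In polar coordinates $(r,\alpha)$ for $\hat p$, put $t=1/(r-1)$ and $\omega=t-\alpha$, lifting $\alpha$ continuously along the steps. Choose $\Psi\in C_c^\infty(\R^2)$ with
\[
\Psi=0\quad(r\le1),\qquad\Psi=\exp(-t+2\cos\omega)\quad(1<r\le2).
\]
On the annulus, $\nabla\Psi=-\Psi\,(\nabla t+2\sin\omega\,\nabla\omega)$. This never vanishes: its angular component is non-zero unless $\sin\omega=0$, and then it equals $-\Psi\nabla t$.

We have $\nabla t\cdot\nabla\omega=t^4$ and $|\nabla\omega|^2=t^4+r^{-2}$. As $t\to\infty$, the step in \eqref{eq:gd} has length $O(t^2e^{-t})$, and the Hessian of $\omega$ is $O(t^3)$ along it. So the change in $\omega$ is
\[
\omega'-\omega=h\,\Psi\,t^4\big(1+2\sin\omega+o(1)\big),
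\]
uniformly in $\omega$. The Hessian of $\Psi$ tends to zero as $r\to1$. We can therefore choose $t_0>1$ such that every step taken from a point with $t\ge t_0$ has these properties:
\begin{itemize}
\item It stays in the annulus, and $\Psi(\hat p')\le\Psi(\hat p)-\frac h2|\nabla\Psi(\hat p)|^2$.
\item It satisfies $|\omega'-\omega|<\pi/6$.
\item It increases $\omega$ if $\omega\in[\pi/2,\pi]$, and decreases $\omega$ if $\omega\in[4\pi/3,3\pi/2]$.
\end{itemize}
Start with $t=t_0$, $\omega=\pi$ and heading estimate $0$. By induction, $\omega$ stays in $[\pi/2,3\pi/2]$ and $-t-2\le\log\Psi\le-t_0-2$, so that $t\ge t_0$ throughout. In particular $m_1\ge v/(2Z)$ at every iteration, and the policies are strictly non-degenerate.

The descent inequality makes $|\nabla\Psi|^2$ summable along the iterates. Since $\nabla\Psi$ has no zero in the annulus, $r\to1$. Thus $t\to\infty$ and $\alpha=t-\omega\to\infty$, while the increments of $\alpha$ tend to zero. Every point of the unit circle is therefore an accumulation point. \qed

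\begin{thebibliography}{19}
\bibitem{PM} S. Park and N. C. Martins, ``Optimal remote state estimation for self-propelled particle models,'' arXiv:1603.04964, 2016.
\bibitem{LM} G. M. Lipsa and N. C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Automat. Contr.}, vol. 56, pp. 2013--2025, 2011.
\bibitem{NBTV} A. Nayyar, T. Ba\c sar, D. Teneketzis, and V. V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' \emph{IEEE Trans. Automat. Contr.}, vol. 58, pp. 2246--2260, 2013.
\bibitem{CMa} J. Chakravorty and A. Mahajan, ``Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints,'' \emph{IEEE Trans. Automat. Contr.}, vol. 62, 2017.
\bibitem{MH} A. Molin and S. Hirche, ``An iterative algorithm for optimal event-triggered estimation,'' in \emph{4th IFAC Conf. on Analysis and Design of Hybrid Systems}, 2012, pp. 64--69.
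\bibitem{Park} S. Park, ``Distributed estimation and stability of evolutionary game dynamics with applications to study of animal motion,'' Ph.D. dissertation, University of Maryland, 2015.
\bibitem{SSG} E. D. Santi, T. Soleymani, and D. G\"und\"uz, ``Remote estimation of Markov processes over costly channels: On implicit information benefits,'' in \emph{IEEE GLOBECOM}, 2024, pp. 1353--1358.
\bibitem{Talli} P. Talli, E. D. Santi, F. Chiariotti, T. Soleymani, F. Mason, A. Zanella, and D. G\"und\"uz, ``Pragmatic communication for remote control of finite-state Markov processes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 43, pp. 2589--2603, 2025.
\bibitem{PCP} L. Portales, E. Cazelles, and E. Pauwels, ``On the sequential convergence of Lloyd's algorithms,'' arXiv:2405.20744.
\bibitem{Kur} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol. 48, pp. 769--783, 1998.
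\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, pp. 531--547, 2005.
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, ``Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka--\L ojasiewicz inequality,'' \emph{Math. Oper. Res.}, vol. 35, pp. 438--457, 2010.
\bibitem{LR98} J.-M. Lion and J.-P. Rolin, ``Int\'egration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques,'' \emph{Ann. Inst. Fourier}, vol. 48, pp. 755--767, 1998.
\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol. 44, pp. 884--888, 2000.
\bibitem{CM} R. Cluckers and D. J. Miller, ``Stability under integration of sums of products of real globally subanalytic functions and their logarithms,'' \emph{Duke Math. J.}, vol. 156, pp. 311--348, 2011; arXiv:0911.4373.
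\bibitem{SW} F. J. Solis and R. J.-B. Wets, ``Minimization by random search techniques,'' \emph{Math. Oper. Res.}, vol. 6, pp. 19--30, 1981.
\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, pp. 19--56, 1994.
\bibitem{LR97} J.-M. Lion and J.-P. Rolin, ``Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles,'' \emph{Ann. Inst. Fourier}, vol. 47, pp. 859--884, 1997.
\end{thebibliography}

\end{document}
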